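\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{hyperref}
\newtheorem{prop}{Proposition}
\newtheorem{theor}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corol}{Corollary}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\begin{document}
\title{Exact error asymptotics for approximations\\ with deep ReLU networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, with the leading constant, the optimal uniform error of ReLU networks with $U$ units and $W\gg U$ weights on the unit ball of $\mathcal W^{n,\infty}([0,1]^d)$. In particular, the least number of units needed for error $\epsilon$ is asymptotic to $(6H_\epsilon)^{1/3}$, where $H_\epsilon$ is the Kolmogorov entropy of the ball in bits. This number has order $\epsilon^{-d/(3n)}$, whereas earlier constructions use about $\epsilon^{-d/(2n)}$ units. For Lipschitz functions on $[0,1]$ it is asymptotic to $(6/\epsilon)^{1/3}$. For networks with bounded weights we also find the order of the error when the depth, the number of units and the number of weights are all prescribed.
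\end{abstract}

\section{Introduction}

How large must a neural network be to approximate every function of a given smoothness? For the ReLU activation and the unit ball $F$ of the Sobolev space $\mathcal W^{n,\infty}([0,1]^d)$, the basic answer is Theorem 1 of Yarotsky \cite{Y17}. It provides a single architecture of depth $O(\log(1/\epsilon))$, with $O(\epsilon^{-d/n}\log(1/\epsilon))$ weights and units, that achieves uniform error $\epsilon$ on all of $F$. The same paper shows that $c\epsilon^{-d/(8n)}$ units are necessary even if the architecture may depend on the function.

The upper bound has since been improved by bit extraction, a technique from the study of VC-dimension \cite{BMM,BHLM}. Very deep networks need only $O(\epsilon^{-d/(2n)})$ weights, and this order is optimal \cite{Y18,YZ,Siegel}. Networks of width $N$ and depth $L$ were studied in \cite{LSYZ,SYZ,Yang}, and Nagler \cite{Nagler} recently obtained the error $O((N^2L^2\log N)^{-n/d})$ for every smoothness, which is optimal for such networks if the weights are bounded. Up to logarithms, all these constructions use at least $\epsilon^{-d/(2n)}$ units. The VC-dimension bound $O(WU)$ of \cite{BHLM}, for $W$ weights and $U$ units, forces only $c\epsilon^{-d/(3n)}$ units. None of these results identifies a leading constant.

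For Boolean circuits the analogous question has an exact answer: the hardest functions of $m$ variables need $(1+o(1))2^m/m$ gates \cite{Shannon,Lup58}. We obtain an answer of the same precision for ReLU networks. Let $E(U,W)$ be the optimal worst-case error on $F$ of networks with $U$ units and $W$ weights, in the model of \cite{Y17}. Put
\begin{equation}\label{eq:Phi}
\Phi(U,W)=\int_0^U\min\Big(\frac{y^2}2,W\Big)dy=
\begin{cases}WU-\frac13(2W)^{3/2},&W\le U^2/2,\\ U^3/6,&W\ge U^2/2.\end{cases}
\end{equation}
Our main result is that, for all $d,n\ge1$,
\begin{equation}\label{eq:main}
E(U,W)\sim\Big(\frac{\kappa}{\Phi(U,W)}\Big)^{n/d}\qquad\text{as }U\to\infty,\ W/U\to\infty.
\end{equation}
Here $\sim$ means that the ratio tends to 1, and $\kappa=\kappa(d,n)$ is the constant in the asymptotics $H_\epsilon(F)\sim\kappa\epsilon^{-d/n}$ of the Kolmogorov entropy. It is defined without reference to networks, and $\kappa(1,1)=1$. Informally, each weight can store one bit for every unit that comes after it, $\Phi$ counts these bits, and almost all of them can be used for approximation.

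Section \ref{sec:model} fixes the model and notation. Section \ref{sec:upper} contains the constructions.
\begin{itemize}
\item Subsections \ref{sec:arith} and \ref{sec:three} show that error $\epsilon$ is achieved with depth $O(L)$, $O(U)$ units and $O(W)$ weights, all in $[-1,1]$, whenever $L\le U\le W\le U^2$ and $WL\log(2U/L)\ge\epsilon^{-d/n}$ (Theorem \ref{th:three}). This allows all three bounds of \cite[Theorem 1]{Y17} to be lowered at once.
\item Subsection \ref{sec:memory} gives the main new construction, a network in which the same units serve for storage and for bit extraction. It holds $(1-o(1))\Phi$ bits.
\item Subsection \ref{sec:sharp} proves the upper bound in \eqref{eq:main}, with one architecture for all of $F$ (Theorem \ref{th:upper}).
\end{itemize}
Section \ref{sec:lower} contains lower bounds, all valid for function-dependent architectures.
\begin{itemize}
\item Subsection \ref{sec:signs} completes the proof of \eqref{eq:main} (Theorem \ref{th:main}) and deduces that the optimal number of units is asymptotic to $(6H_\epsilon(F))^{1/3}$ (Corollary \ref{cor:units}).
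\item Subsection \ref{sec:depth} shows that Theorem \ref{th:three} is optimal for bounded weights, and also for arbitrary weights outside a narrow range of depths (Theorem \ref{th:depth}).
\end{itemize}
Section \ref{sec:disc} discusses consequences and what remains open.

The closest earlier works are \cite{Nagler} and \cite{BHLM}. The case $U=NL$, $W=N^2L$ of Theorem \ref{th:three} gives Nagler's rate; his theorem also covers non-integer smoothness, which we do not treat. Theorem \ref{th:three} gains over that rate when $W\gg U^2/L$. Bartlett, Harvey, Liaw and Mehrabian \cite{BHLM} observed that weights near the input contribute more to the VC-dimension, and our lower bound refines the counting arguments of \cite{GJ,BMM,BHLM}. The plan of the proof of Theorem \ref{th:upper} follows Lupanov's principle of local coding \cite{Lup65}, and it uses a finite stock of local functions as in \cite[Theorem 2]{Y17}. Continuous analogues of the Shannon--Lupanov theory were studied by Gashkov \cite{Gashkov}; see also \cite{VG}. Other borrowed tools are credited where they appear.

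\section{The network model}\label{sec:model}

We use the networks of \cite{Y17}. A hidden unit applies $\sigma(z)=\max(0,z)$ to an affine function of inputs and of units from any earlier layers, and an output is an affine function of the same kind. By \emph{units} we mean hidden units, and the \emph{depth} is the number of hidden layers. The \emph{weights} are the coefficients of the connections together with the biases, and their largest absolute value is the \emph{magnitude}. An \emph{architecture} is a network whose weights are not specified. It is \emph{strict} if only consecutive layers are connected. Subnetworks may have several outputs; an output $z$ is passed on through the two units $\sigma(z)$, $\sigma(-z)$.

Fix integers $d,n\ge1$. Let $F$ be the set of functions on $[0,1]^d$ whose weak derivatives of orders $0,\dots,n$ are bounded by 1 in absolute value. For real $U,W$ (with $W=\infty$ allowed) let
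$$E(U,W)=\sup_{f\in F}\inf_{\widetilde f}\|f-\widetilde f\|_\infty,$$
where $\widetilde f$ ranges over networks with at most $U$ units and $W$ weights. Let $E^*(U,W)\ge E(U,W)$ be the same quantity when one architecture, optimally chosen, must serve all $f$. Logarithms are binary, and $c,C$ denote positive constants depending only on $d,n$.

The entropy $H_t(K)$ is the logarithm of the least number of sets of uniform diameter at most $2t$ that cover $K$. Kolmogorov and Tikhomirov \cite{KT} proved that
\begin{equation}\label{eq:KT}
ct^{-d/n}\le H_t(F)\le Ct^{-d/n},\qquad 0<t<1,
\end{equation}
and that $H_t(F)\sim1/t$ for $d=n=1$. We define
$$\kappa=\liminf_{t\to0}t^{d/n}H_t(F)\in(0,\infty).$$
Our proofs will show along the way that this is a limit.

We use a few identities freely. For integers $i,k$ and $t\in[0,1]$ we have $\sigma(t-|i-k|)=t\,\mathbf 1[i=k]$. Boolean gates on $\{0,1\}$ take $O(1)$ units. For $b\ge0$, the projection of $z$ onto $[-b,b]$ is $\clip(z,b)=\sigma(z+b)-\sigma(z-b)-b$. The sawtooth $T(z)=\dist(z,2\mathbb Z)$ satisfies $T(qT(z))=T(qz)$ for positive integers $q$ (cf.\ \cite{Telg}), and $T(qz)$ is computed on $[0,1]$ by one layer of $q$ units with magnitude at most $2q$. Finally, let $q=2^{s+2}$ and let $x_0,x_1,\dots$ be finitely many integers in $[0,2^s)$. Then
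\begin{equation}\label{eq:digits}
w=\sum_l4x_lq^{-l-1}\in[0,1)\qquad\text{satisfies}\qquad 4x_l\le q\,T(q^lw)<4x_l+1,
\end{equation}
because the integer part of $q^lw$ is even.

At bounded depth, large weights and skip connections are cheap to remove. The following observation is standard; compare \cite{Nagler}.

\begin{prop}\label{pr:norm}
Let $q\ge2$ be an integer. Suppose that a network has $O(1)$ layers, inputs and outputs, $u$ units, $w$ weights and magnitude at most $q^{O(1)}$. Then the same map is computed by a strict network of depth $O(1)$ and magnitude at most 1, with $O(u+q)$ units and $O(w+q)$ weights. Its architecture depends only on the original architecture and these bounds.
\end{prop}
\begin{proof}
Let the depth be $\ell$ and the magnitude at most $B=q^r$. Multiply the values in layer $j$ by $B^{-j}$ and the outputs by $B^{-\ell-1}$. Since $\sigma$ is positively homogeneous, this is achieved by a change of weights, and the new weights lie in $[-1,1]$. A nonnegative number can be multiplied by $q$ by copying it into $q$ units and adding them. Doing so $r(\ell+1)$ times to the positive and negative parts of each output restores the outputs. To make the network strict, copy every input and unit forward through the $O(1)$ layers.
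\end{proof}

\section{Upper bounds}\label{sec:upper}

\subsection{Arithmetic and table lookup}\label{sec:arith}

In this subsection and the next, $L,U,W$ are integers with
\begin{equation}\label{eq:range}
1\le L\le U\le W\le U^2,\qquad U\ge2,
\end{equation}
and $V=WL\log(2U/L)$. Up to constant factors, the size parameters of every network satisfy \eqref{eq:range}. Note that
\begin{equation}\label{eq:Llog}
\log(2U)\le L\log(2U/L)\le2U.
\end{equation}
Call an architecture \emph{admissible} if it is strict, has depth $O(L)$, $O(U)$ units, $O(W)$ weights and $O(1)$ inputs and outputs, and is used only with magnitude at most 1. A bounded number of admissible architectures can be combined in series or in parallel, since carrying a number through $O(L)$ layers takes $O(L)$ weights.

Call a network \emph{small} if it has depth $O(1)$, $O(\sqrt U\log^{O(1)}U)$ weights and magnitude $U^{O(1)}$. Smallness is preserved by $O(1)$ compositions and by running $\log^{O(1)}U$ networks in parallel. By Proposition \ref{pr:norm}, a small network with $O(1)$ inputs and outputs can be made admissible. The next lemma collects known constructions \cite{Y17,PV,LSYZ}.

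\begin{lemma}\label{lm:small}
Let $K\le U^{O(1)}$ be a positive integer. Small networks compute:
\begin{itemize}
\item[a)] $\lfloor z\rfloor$, for all $z\in[0,K]$ with fractional part at most $1-1/K$; hence also the binary digits of an integer in $[0,K]$, and its quotient and remainder on division by a fixed integer;
\item[b)] $T(z)$, for $|z|\le K$;
\item[c)] $xy$ with error at most $1/K$, for $|x|,|y|\le K$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $q=\lceil\sqrt U\rceil$ and take $r=O(1)$ with $q^r>K$.

a) For such $z$ and any integer $a$ we have $\mathbf 1[z\ge a]=K\sigma(z-a+1/K)-K\sigma(z-a)$. The leading base-$q$ digit of $z$ is $\sum_{j=1}^{q-1}\mathbf 1[z\ge jq^{r-1}]$. Subtract its contribution and repeat, $r$ times in all.

b) Apply $T(q\,\cdot)$ to $|z|/q^r$, $r$ times.

c) By the proof of \cite[Proposition 2]{Y17}, $z-\sum_{s=1}^m4^{-s}T(2^sz)$ is within $4^{-m-1}$ of $z^2$ on $[0,1]$. Take $m=O(\log U)$ large enough, compute the terms in parallel by b), and use $xy=K^2\big(|\frac{x+y}{2K}|^2-|\frac{x-y}{2K}|^2\big)$.
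\end{proof}

We now combine a table of quadratic size, as in \cite{YSJ,SYZ}, with the extraction of several bits per layer from \cite{BHLM}.

\begin{lemma}\label{lm:list}
Fix $C_0\ge1$ and let $K\le C_0V/\log U$. There is an admissible architecture that can compute $k\mapsto x_k$ for any integers $x_0,\dots,x_{K-1}\in[0,U^{C_0})$.
\end{lemma}
\begin{proof}
Put $s=\lceil C_0\log U\rceil$, $q=2^{s+2}$, $r=\lceil\sqrt W\rceil\le U$ and $J=\lceil C_0L\log(2U/L)/\log U\rceil$. Then $K\le r^2J$. A small network writes $k=(ir+j)J+l$ with $0\le i,j<r$ and $0\le l<J$. Encode the entries with given $i,j$ in a number $w_{ij}$ by \eqref{eq:digits}. The formula
$$w_{ij}=\sum_{j'}\sigma\Big(\sum_{i'}w_{i'j'}\,\sigma(1-|i-i'|)-|j-j'|\Big)$$
uses $O(r)$ units and $O(r^2)$ weights, so Proposition \ref{pr:norm} makes it admissible.

Starting from $t=w_{ij}$, we perform rounds $l'=0,\dots,J-1$, keeping only $t$, the counter $l-l'$ and a running sum. Each round adds $\sigma(t-|l-l'|)$ to the sum, decreases the counter and replaces $t$ by $T(qt)$. The final sum is $T(q^lw_{ij})$, from which \eqref{eq:digits} and Lemma \ref{lm:small}a) recover $x_k$.

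Let $\beta=\lfloor\log(2U/L)\rfloor\in[1,s+2]$. The map $T(q\,\cdot)$ is a composition of at most $2(s+2)/\beta$ maps $T(2^{\beta'}\cdot)$ with $\beta'\le\beta$. By \eqref{eq:Llog} we have $Js=O(L\beta)$, so the rounds consist of $O(L)$ steps in all. By Proposition \ref{pr:norm}, each step takes $O(1)$ layers and $O(2^\beta)=O(U/L)$ units and weights.
\end{proof}

\subsection{Approximation with prescribed depth, units and weights}\label{sec:three}

We use the partition of unity of \cite{Y17}. Let $\psi(z)=\min(1,\sigma(2-3|z|))$ and $\varphi(y)=\prod_{i=1}^d\psi(y_i)$. For an integer $M\ge2$, the functions $\varphi(Mx-m)$, indexed by the \emph{nodes} $m\in\{0,\dots,M\}^d$, add up to 1 on $[0,1]^d$. Given $f\in2F$, put
$$f_m(y)=M^nf\Big(\frac{m+y}M\Big),\qquad p_m(y)=\sum_{|\alpha|<n}\Big\lfloor\frac{D^\alpha f_m(0)}{\alpha!}\Big\rfloor y^\alpha,\qquad r_m=f_m-p_m.$$
On the box $Q_m=[-1,1]^d\cap([0,M]^d-m)$, Taylor's formula gives
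\begin{equation}\label{eq:rm}
\|r_m\|_{\mathcal W^{n,\infty}(Q_m)}\le C.
\end{equation}
Setting $S_Mf(x)=M^{-n}\sum_m(\varphi p_m)(Mx-m)$, we have
\begin{equation}\label{eq:split}
f(x)=S_Mf(x)+M^{-n}\sum_m(\varphi r_m)(Mx-m).
\end{equation}

\begin{prop}\label{pr:taylor}
Fix $C_0$ and let $M^d\le C_0V$. There is an admissible architecture that approximates $S_Mf$ with error $M^{-n-1}$ for every $f\in2F$.
\end{prop}
\begin{proof}
As in \cite{KT,YZ}, we store differences between neighboring polynomials. If $m$ and $m'$ are adjacent nodes, then
$$p_{m'}(y)-p_m(y+m'-m)=r_m(y+m'-m)-r_{m'}(y).$$
The coefficients of this polynomial are integers, and by \eqref{eq:rm} they are bounded by $C$.

Let $R=\lceil(\log U)^{1/d}\rceil$, and group the nodes into \emph{pages} according to the coordinatewise quotient $\lfloor m/R\rfloor$. There are $O(M^d/R^d+1)=O(V/\log U)$ pages. Within a page, the parent of a node is obtained by decreasing the first nonzero coordinate of its offset $m\bmod R$. The \emph{record} of a page lists, in binary fields of fixed width, the coefficients of $p_m$ at offset 0 and the difference from the parent at every other offset (zero for absent nodes). Since $\log M=O(\log U)$, a record has $O(\log U)$ bits. Thus Lemma \ref{lm:list} computes the record from the page number.

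For each offset, the coefficients of $p_m$ are affine functions of the bits of the record. These affine functions do not depend on $f$ or on the page, and have coefficients $U^{O(1)}$. A small network can therefore extract the bits, compute all $R^d$ candidates, and select the right one using $\clip$. By Lemma \ref{lm:small}c), another small network then evaluates $(\varphi p_m)(Mx-m)$ with error $2^{-d}/M$.

It remains to find $m$. Treat the $2^d$ classes $m\equiv e\pmod2$, $e\in\{0,1\}^d$, in parallel. If $\varphi(Mx-m)>0$ for a node of the class, then $m_i=e_i+2\lfloor(Mx_i-e_i+1)/2\rfloor$. The fractional part here lies in $[1/6,5/6]$, so Lemma \ref{lm:small}a) applies. For other $x$ the network may produce an arbitrary value. We therefore pass its output through
$$\clip\Big(\cdot\,,\,B\min_i\psi\big(T(Mx_i-e_i)\big)\Big),$$
where $B=CM^n$ bounds all $p_m$ on $[-1,1]^d$. The threshold is zero where all the functions $\varphi(Mx-m)$ of the class vanish. Elsewhere it is at least $|(\varphi p_m)(Mx-m)|$, so clipping does not increase the error. Add the $2^d$ outputs and multiply by $M^{-n}$.
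\end{proof}

\begin{theor}\label{th:three}
Let $\epsilon\in(0,\frac12)$, and let $L,U,W$ satisfy \eqref{eq:range} and
$$WL\log(2U/L)\ge\epsilon^{-d/n}.$$
Then a strict architecture of depth at most $CL$, with at most $CU$ units and $CW$ weights, approximates every $f\in F$ with error $\epsilon$ using weights in $[-1,1]$.
\end{theor}
\begin{proof}
By \eqref{eq:rm} and \eqref{eq:split}, the network of Proposition \ref{pr:taylor} approximates $f$ with error $C_1M^{-n}$, where $C_1=C_1(d,n)\ge1$. Take $M=\lceil(C_1/\epsilon)^{1/n}\rceil$.
\end{proof}

\subsection{Storing and reading with the same units}\label{sec:memory}

Lemma \ref{lm:list} loses a constant factor because it uses separate units for the rows of the table, for its columns, and for bit extraction. In the next construction a unit can play any of these roles, depending on the query. To read the weight of the connection between two units, we switch off all other units that precede the second one. Each unit in the later groups then performs one step $t\mapsto T(2t)$. The other stored weights disturb these steps, but they are scaled down so far that the disturbance is harmless.

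\begin{prop}\label{pr:memory}
Let $g\ge3$, $r\ge1$ and $G\ge G_0\ge2$ be integers. Call a tuple of integers $(a,b,i,j,l)$ an \emph{address} if
$$1\le a<b\le G_0,\qquad1\le i,j\le g,\qquad0\le l<\lfloor(G-b)/r\rfloor.$$
There is an architecture with at most $gG+O(G+g)$ units and $\frac12g^2G_0^2+O(g^2G)$ weights that has the following property. Whenever an integer $x\in[0,2^{gr-2})$ is assigned to each address, the weights can be chosen so that the output at each address lies in $[x,x+\frac34]$. The implied constants are absolute.
\end{prop}
\begin{proof}
Put $q=2^{gr}$, $N=gG$ and $\tau=(4Nq2^N)^{-1}$. For each $(a,b,i,j)$, encode the integers assigned to $l=0,1,\dots$ in a number $w_{abij}\in[0,1)$ by \eqref{eq:digits}.

The network has $G$ groups of $g$ main units $h_{k,p}$, where $1\le k\le G$ and $1\le p\le g$. They are controlled by the signals $A_k=\mathbf 1[k=a]$, $B_k=\mathbf 1[k=b]$, $S_k=\mathbf 1[k>b]$ and
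$$\pi_{k,p}=A_k(p-i)^2+B_k(p-j)^2+(1-A_k-B_k-S_k).$$
We compute $i^2$ and $j^2$ once, by piecewise linear interpolation with $O(g)$ units. For each $k$ we then hold the seven numbers $A_k$, $B_k$, $S_k$, $iA_k$, $i^2A_k$, $jB_k$, $j^2B_k$ in units. This takes $O(1)$ units and weights per group; for example, $S_{k+1}=S_k+B_k$ and $i^2A_k=\sigma(i^2-g^2(1-A_k))$. Each $\pi_{k,p}$ is an affine function of these seven units.

Starting from $z_1=0$, define
\begin{align*}
t_{k,1}&=z_k,\qquad t_{k,p+1}=2t_{k,p}-4h_{k,p},\\
h_{k,p}&=\sigma\big(t_{k,p}-\tfrac12S_k+A_k-\pi_{k,p}+\xi_{k,p}\big),\\
z_{k+1}&=\sigma(t_{k,g+1})+\sigma\Big(\tau^{-1}\Big(\sum_{p}h_{k,p}-g(1-B_k)\Big)\Big),
\end{align*}
where
$$\xi_{k,p}=\tau\sum_{k'<k}\sum_{p'=1}^gw_{k'kp'p}\,h_{k',p'}\quad\text{for }k\le G_0,\qquad\xi_{k,p}=0\quad\text{for }k>G_0.$$
The quantities $t_{k,p}$ and $\xi_{k,p}$ are affine expressions and take no units. The $\xi_{k,p}$ account for $g^2\binom{G_0}2$ connections, and every main unit has $O(g)$ other incoming connections. This gives the stated size. We now follow the computation at an address.

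\emph{Groups $k\le b$.} We show inductively that $z_k=0$. When this holds, all $t_{k,p}$ are nonpositive, and $t_{k,p}=0$ if the earlier units of group $k$ vanish.
\begin{itemize}
\item For $k<a$ we have $\xi_{k,p}=0$ and $\pi_{k,p}=1$, so the whole group vanishes.
\item For $k=a$ we have $h_{a,p}=\sigma(t_{a,p}+1-(p-i)^2)=\mathbf 1[p=i]$.
\item For $a<k<b$ we have $\xi_{k,p}=\tau w_{akip}<1=\pi_{k,p}$, so the whole group vanishes.
\item For $k=b$ we have $h_{b,p}=\sigma(t_{b,p}-(p-j)^2+\tau w_{abip})=\tau w_{abij}\mathbf 1[p=j]$.
\end{itemize}
In the first three cases both terms of $z_{k+1}$ vanish. In the last, $z_{b+1}=w:=w_{abij}$.

\emph{Groups $k>b$.} Here $h_{k,p}=\sigma(t_{k,p}-\frac12+\xi_{k,p})$. Number these units consecutively by $s=0,1,\dots$, and write $t_s,h_s,\xi_s$ accordingly. We claim that all main units preceding unit $s$ have values at most 1, and that
\begin{equation}\label{eq:fold}
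|t_s-T(2^sw)|\le4N\tau(2^s-1)\le1/q.
\end{equation}
This is true for $s=0$. If it is true for $s$, then $0\le\xi_s\le N\tau$ and $h_s\le\frac12+\frac1q+N\tau\le1$. The map $t\mapsto2t-4\sigma(t-\frac12)$ is 2-Lipschitz on $\mathbb R$ and equals $T(2t)$ on $[0,1]$. Hence
$$|2t_s-4h_s-T(2^{s+1}w)|\le8N\tau(2^s-1)+4N\tau=4N\tau(2^{s+1}-1).$$
At the end of a group the second term of $z_{k+1}$ vanishes, and applying $\sigma$ in the first term does not increase the distance to a nonnegative number. This proves the claim.

Let $k_*=b+1+lr\le G$. By \eqref{eq:fold} with $s=grl$ and by \eqref{eq:digits}, we have $4x-1\le qz_{k_*}\le4x+2$, where $x$ is the addressed integer. All $z_k$ with $k\le G$ lie in $[0,2]$, so $O(G)$ further units and weights compute $z_{k_*}=\sum_k\sigma(z_k-2|k-k_*|)$. The output is $(qz_{k_*}+1)/4$.
\end{proof}

For the rest of Section \ref{sec:upper}, the real numbers $(U,W)$ run through a sequence with
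\begin{equation}\label{eq:seq}
W\le U^2/2,\qquad W/U\to\infty.
\end{equation}
The word ``eventually'' and the symbol $o(1)$ refer to this sequence. We write $\Phi=\Phi(U,W)$, so that $WU/3\le\Phi\le WU$. The \emph{cost} of a network with $u$ units and $w$ weights is
$$\max\big(u/U,\sqrt{w/W}\big).$$
This normalization matches the identity $\Phi(\lambda U,\lambda^2W)=\lambda^3\Phi$. When boundedly many networks of bounded cost are joined through boundedly many inputs and outputs, the total cost is at most the sum of their costs plus $o(1)$. Small networks have cost $o(1)$. If $\zeta\ge U/W$ and $\zeta U\ge2$, then the triple
\begin{equation}\label{eq:zeta}
L'=U'=\lceil\zeta U\rceil,\qquad W'=\lceil\zeta^2W\rceil
\end{equation}
satisfies \eqref{eq:range} and has $V'=W'U'\ge\zeta^3\Phi$. Architectures admissible for it have cost $O(\zeta)$.

A \emph{dictionary} is a finite family $\Gamma$ of continuous functions on $\mathbb R^d$ that vanish outside $(0,1)^d$, labeled by nonempty binary strings none of which is a prefix of another. Write $|\gamma|$ for the length of the label of $\gamma$.

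\begin{prop}\label{pr:dict}
Fix $0<\lambda<\lambda'$, a dictionary $\Gamma$ and $\theta>0$, and let the integer $M$ vary with $(U,W)$. Eventually there is an architecture of cost at most $\lambda'$ that approximates, with error $\theta$ on $[0,M]^d$, every function
$$\sum_{m\in\{0,\dots,M-1\}^d}\gamma_m(y-m),\qquad\gamma_m\in\Gamma,\quad\sum_m|\gamma_m|\le\lambda^3\Phi.$$
One architecture of this cost can serve any fixed finite number of triples $(\Gamma,\theta,M)$.
\end{prop}
\begin{proof}
We may assume that $M^d\le\lambda^3\Phi$, since labels are nonempty. Fix $\mu\in(\lambda,\lambda')$ and a large integer $g$. Use the network of Proposition \ref{pr:memory}, which we call the memory, with
$$G=\lfloor\mu U/g\rfloor,\qquad G_0=\lfloor\mu\sqrt{2W}/g\rfloor,\qquad r=\lceil\log^3U\rceil.$$
It has at most $\mu U(1+O(1/g))+O(g)$ units and $\mu^2W+O(gU)$ weights. By \eqref{eq:seq}, we can fix $g$ so that the upper limit of its cost is less than $\lambda'$. Each address holds a word of $gr-2$ bits. Since $r\to\infty$ and $r=o(G)$, the total number of bits is
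$$(gr-2)g^2\sum_{b=1}^{G_0}(b-1)\Big\lfloor\frac{G-b}r\Big\rfloor\sim g^3\Big(\frac{GG_0^2}2-\frac{G_0^3}3\Big)\sim\mu^3\Phi.$$
Everything else in the construction will have cost $o(1)$.

\emph{Storing the labels.} Number the cubes $m+[0,1]^d$ lexicographically, and divide them into pages of $\lceil\log^2U\rceil$ consecutive cubes. Write their labels, in order, into the words of the memory. Whenever the next page does not fit entirely, pad the word with zeros and begin a new one. Only $O(\log^2U)=o(r)$ bits of a completed word are wasted, so eventually all labels fit.

A directory lists, for each page, the address of its word and the number of the first cube stored in that word. It has $O(\Phi/\log^2U)$ entries of $O(\log U)$ bits. Apply Lemma \ref{lm:list} to the triple \eqref{eq:zeta} with $\zeta=\max((\log U)^{-1/3},U/W)$. This realizes the directory at cost $O(\zeta)=o(1)$.

\emph{Reading a label.} Given $m$, small networks and the directory find the address of its word and the number $k$ of labels that precede the label of $\gamma_m$ in that word. We query the memory once. The $gr-2$ bits of the word are extracted one at a time by the threshold formula of Lemma \ref{lm:small}a), with $K=4$ in that formula. A finite automaton, realized by $O(1)$ Boolean gates per bit, parses the word and produces bits $e_{p,\gamma}$ indicating that a label of $\gamma$ ends at position $p$. Then
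$$\mathbf 1[\gamma_m=\gamma]=\sum_p\sigma\Big(e_{p,\gamma}-\Big|k-\sum_{p'<p}\sum_{\gamma'}e_{p',\gamma'}\Big|\Big).$$
The steps after the query take $\log^{O(1)}U$ weights.

\emph{Evaluating the function.} For each $\gamma$ fix a network $\widetilde\gamma$ within $\theta/2$ of $\gamma$ on $[0,1]^d$, and let $B$ bound all $|\widetilde\gamma|$ there. Choose $\delta>0$ so that all $|\gamma|$ are at most $\theta/2$ within distance $2\delta$ of the boundary of the cube. A small network computes $\Delta(y)=\min_i\dist(y_i,\mathbb Z)=\frac12\min_iT(2y_i)$. Where $\Delta(y)\ge\delta$, Lemma \ref{lm:small}a) gives $m=\lfloor y\rfloor$, and we obtain
$$\sum_\gamma\clip\big(\widetilde\gamma(y-m),\,B\,\mathbf 1[\gamma_m=\gamma]\big)=\widetilde\gamma_m(y-m).$$
Clip this output at the level $B\sigma(\Delta(y)/\delta-1)$. The result is zero if $\Delta\le\delta$, and is unchanged if $\Delta\ge2\delta$. In between, it lies between 0 and $\widetilde\gamma_m(y-m)$, both of which are within $\theta/2$ of the target. The error is thus at most $\theta$ everywhere.

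For several triples, attach the parts of cost $o(1)$ for all of them to the same memory, and give zero outgoing weights to the parts not in use.
\end{proof}

\subsection{Asymptotically optimal approximation of smooth functions}\label{sec:sharp}

\begin{theor}\label{th:upper}
If $U\to\infty$ and $W/U\to\infty$, then
$$E^*(U,W)\le(1+o(1))\Big(\frac\kappa{\Phi(U,W)}\Big)^{n/d}.$$
\end{theor}

Every query to the memory requires its own copy of it, so the bulk of the information about $f$ must be read in a single query. We split $f$ into a sum of bumps with disjoint supports and a remainder. The bumps will be described by at most about $H_\epsilon(F)$ bits. The remainder needs several queries, but only a small fraction of that number of bits.

The splitting rests on a standard energy increment argument. Write $D^nu\in\mathbb R^\nu$ for the vector of all derivatives of order $n$; its $L^\infty$ norm is the largest norm of a component.

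\begin{lemma}\label{lm:reg}
Given $\delta,\rho>0$, there are a finite set $\mathcal A\subset[-1,1]^\nu$ and integers $k\ge2$, $J\ge1$ with the following property. For every $f\in F$ and every integer $M_0\ge2$, there is $M=k^jM_0$ with $0\le j<J$ such that all but $\rho M^d$ indices $m\in\{0,\dots,M-1\}^d$ are \emph{good}, meaning that on $[0,1]^d$
$$f_m=P_m+v_m,\qquad\|v_m\|_{C^{n-1}}\le\delta,$$
for a polynomial $P_m$ of degree at most $n$ with $A_m:=D^nP_m\in\mathcal A$.
\end{lemma}
\begin{proof}
Let $\mathbb E_k$ denote averaging over the cubes of the grid of mesh $1/k$. We claim that for some $k\ge2$ the conditions
$$\|D^nu\|_\infty\le1,\qquad\|\mathbb E_kD^nu-\mathbb E_1D^nu\|_2^2\le1/k$$
force $u$ to be within $\delta/2$, in $C^{n-1}([0,1]^d)$, of a polynomial $P$ of degree at most $n$ with $D^nP\in[-1,1]^\nu$. Otherwise there are counterexamples $u_k$ for all $k$. Subtract their Taylor polynomials of degree $n-1$ at 0. By the Arzel\`a--Ascoli theorem, along a subsequence $u_k\to u$ in $C^{n-1}$ and $\mathbb E_1D^nu_k\to A\in[-1,1]^\nu$. For a test function $\phi$ we have $\mathbb E_k\phi\to\phi$ uniformly, and hence
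$$\int\phi\,D^nu_k=\int\phi\,\mathbb E_kD^nu_k+o(1)\to A\int\phi.$$
Thus $D^nu=A$, so $u$ is a polynomial of the required kind, a contradiction. Choose $\mathcal A$ so dense that moving $D^nP$ into $\mathcal A$ changes $P$ by at most $\delta/2$ in $C^{n-1}$.

Let $J=\lceil\nu k/\rho\rceil$. The increments $\mathbb E_{kM}D^nf-\mathbb E_MD^nf$ for $M=k^jM_0$ are orthogonal in $L^2$, and their squared norms add up to at most $\nu$. So for some $j<J$
$$M^{-d}\sum_m\|\mathbb E_kD^nf_m-\mathbb E_1D^nf_m\|_2^2=\|\mathbb E_{kM}D^nf-\mathbb E_MD^nf\|_2^2\le\rho/k.$$
Markov's inequality and the claim finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:upper}]
Replacing $W$ by $\min(W,U^2/2)$, we may assume \eqref{eq:seq}. Put $\epsilon=(\kappa/\Phi)^{n/d}$ and fix $\eta\in(0,\frac1{10})$. We will show that eventually an architecture of cost at most $1+C\eta^{1/3}$ achieves error $(1+5\eta)\epsilon$ on $F$. Applying this to $(\lambda U,\lambda^2W)$ with $\lambda=(1+C\eta^{1/3})^{-1}$, and letting $\eta\to0$, gives the theorem.

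\emph{Step 1: parameters.} Let $\rho=\eta^{1+d/n}$. Take a smooth $\chi$ with compact support in $(0,1)^d$, with $0\le\chi\le1$ and $\chi=1$ on $[\rho,1-\rho]^d$. By the Leibniz rule there is $\delta>0$ such that
\begin{equation}\label{eq:leib}
\|v\|_{C^{n-1}}\le\delta\quad\Longrightarrow\quad\|\chi v\|_{C^{n-1}}\le\eta,\quad\|D^n(\chi v)-\chi D^nv\|_\infty\le\eta
\end{equation}
for $v\in\mathcal W^{n,\infty}$. Take $\mathcal A,k,J$ from Lemma \ref{lm:reg}. With a small constant $t_0$, put $M_0=\lceil(t_0/\epsilon)^{1/n}\rceil$ and consider the $J$ pairs $(M,t)=(k^jM_0,k^{jn}t_0)$, $0\le j<J$. Each pair satisfies
\begin{equation}\label{eq:Mt}
tM^{-n}\le\epsilon,\qquad\kappa t^{-d/n}M^d\sim\Phi.
\end{equation}
Constants $C_\eta$ below depend only on $d,n,\eta$ and the choices made before $t_0$. We fix $t_0$ so small that all $J$ values of $t$ satisfy
\begin{equation}\label{eq:tsmall}
t<\tfrac12,\qquad C_\eta\log(1/t)\le\eta t^{-d/n},\qquad2t^{d/n}\le\kappa(\eta/J)^3.
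\end{equation}

\emph{Step 2: splitting the function.} Given $f\in F$, take the pair $(M,t)$ supplied by Lemma \ref{lm:reg} and write $f=f^{\rm b}+f^\circ$, where
$$f^{\rm b}(x)=M^{-n}\sum_{m\text{ good}}(\chi v_m)(Mx-m).$$
For good $m$, \eqref{eq:leib} shows that the following hold with uniform error at most $\eta$:
\begin{align*}
D^n(f_m-\chi v_m)&\approx(1-\chi)D^nf_m+\chi A_m,\\
A_m+D^n(\chi v_m)&\approx\chi D^nf_m+(1-\chi)A_m.
\end{align*}
Both right sides lie in $[-1,1]^\nu$. The first relation and \eqref{eq:leib} give $f^\circ\in(1+\eta)F$. The second gives $\chi v_m\in K_{A_m}$, where
$$K_A=\{u\in\mathcal W^{n,\infty}(\mathbb R^d):\ u=0\text{ outside }(0,1)^d,\ \|A+D^nu\|_\infty\le1+\eta\}.$$
Integration from the boundary shows that $K_A\subset3F$. Note also that on each \emph{inner cube} $(m+[\rho,1-\rho]^d)/M$ with $m$ good, $f^\circ$ is a polynomial with $D^nf^\circ=A_m$.

\emph{Step 3: a dictionary for the bumps.} For $A\in\mathcal A$, choose by \eqref{eq:KT} an $\eta t$-net $X_A\subset K_A$ with $\log|X_A|\le C(\eta t)^{-d/n}$. Define $h_A\ge0$ by
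$$2^{-h_A}=\min_{\emptyset\ne Y\subset X_A}\ \max\Big\{\frac{|Z|}{|Y|}:Z\subset Y,\ \diam Z\le2t\Big\},$$
and let $Y_A$ attain the minimum. We cover $X_A$ greedily, as in \cite{Lovasz}. At every stage some set of diameter at most $2t$ contains at least a fraction $2^{-h_A}$ of the remaining points, so $1+2^{h_A}\ln|X_A|$ such sets suffice. For each set $Z$ used, the function $\frac12(\max_{u\in Z}u+\min_{u\in Z}u)$ is continuous, vanishes outside $(0,1)^d$, and is within $t$ of every member of $Z$. These functions form a $(1+\eta)t$-net $\Gamma_A$ for $K_A$.

Our dictionary is the disjoint union of the $\Gamma_A$ and the zero function, which is used for indices that are not good. A label has a header of fixed length, naming $A$ or the zero function, followed in the former case by $\lceil\log|\Gamma_A|\rceil$ bits. Labels of members of $\Gamma_A$ thus have length at most $h_A+C_\eta\log(1/t)$. The dictionary depends on $t$, but not otherwise on $f$, $U$ or $W$.

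\emph{Step 4: comparison with the entropy of $F$.} We claim that
\begin{equation}\label{eq:hsum}
h:=\sum_{m\text{ good}}h_{A_m}\le(1+C\eta)\kappa t^{-d/n}M^d.
\end{equation}
Keep $f,M,t$ fixed and let $N$ be a large integer. Divide each inner cube into $N^d$ cells of side $\ell=(1-2\rho)/(MN)$. On each cell $x_0+[0,\ell]^d$ of the inner cube with index $m$, add to $f^\circ$ the function $\ell^nu((x-x_0)/\ell)$, where $u$ is uniformly distributed on $Y_{A_m}$, independently for different cells.

By the definition of $K_A$, the derivatives of order $n$ of the resulting random function are bounded by $1+\eta$. Those of lower order are bounded by $1+\eta+3\ell$. For large $N$ the function therefore lies in $(1+2\eta)F$. Consider its realizations that belong to a given set of diameter at most $2t\ell^n$. In each cell they use a subset of $Y_{A_m}$ of diameter at most $2t$, and this subset has probability at most $2^{-h_{A_m}}$. By independence the given set has probability at most $2^{-N^dh}$. Hence
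$$H_{\epsilon_N}(F)\ge N^dh,\qquad\epsilon_N=t\ell^n/(1+2\eta).$$
Since entropy is monotone and $\epsilon_{N+1}/\epsilon_N\to1$, this bounds the lower limit defining $\kappa$:
$$\kappa\ge(1+2\eta)^{-d/n}(1-2\rho)^d\,t^{d/n}M^{-d}h.$$
This proves \eqref{eq:hsum}.

By \eqref{eq:Mt}, \eqref{eq:tsmall} and \eqref{eq:hsum}, the labels describing $f^{\rm b}$ eventually have total length at most $(1+C\eta)\Phi$, uniformly in $f$. Apply Proposition \ref{pr:dict} with $y=Mx$ and $\theta=\eta t$, for all $J$ pairs at once. It gives one architecture, of cost at most $1+C\eta$, that approximates every $f^{\rm b}$ with error $(1+2\eta)tM^{-n}$.

\emph{Step 5: the remainder.} Apply \eqref{eq:split} to $f^\circ\in2F$; from now on $r_m$ refers to $f^\circ$. By \eqref{eq:Mt} and \eqref{eq:tsmall}, eventually $M^d\le(\eta/J)^3\Phi$. Proposition \ref{pr:taylor}, for the triple \eqref{eq:zeta} with $\zeta=\eta/J$, approximates $S_Mf^\circ$ with error $M^{-n-1}\le\eta tM^{-n}$. The architectures for all $J$ values of $M$ have total cost at most $C\eta$.

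Next we encode the $r_m$. At boundary nodes, extend $r_m$ to $[-1,1]^d$ by composing it with the nearest point projection onto $Q_m$; there are at most $3^d$ different boxes $Q_m$. By \eqref{eq:rm} and \eqref{eq:KT}, all $r_m$ then belong to a fixed class $\mathcal R$ of continuous functions with
$$H_{\eta t/2}(\mathcal R)\le C(\eta t)^{-d/n}.$$
Call a node \emph{regular} if it is interior and the $2^d$ grid cubes meeting at it are good. Eventually at most $C\rho M^d$ nodes are not regular.

At a regular node, $r_m$ is a polynomial of degree at most $n$ with bounded coefficients on each of the cubes $[\rho,1-\rho]^d-e$, $e\in\{0,1\}^d$. The rest of $[-1,1]^d$ is covered by $C\rho^{1-d}$ subcubes of side $\rho$. On each of these, $r_m(y)$ is the sum of a polynomial of degree less than $n$ with bounded coefficients and a function $\rho^nu((y-y_0)/\rho)$ with $u\in CF$. At accuracy $\eta t/4$, the polynomial contributes $C_\eta\log(1/t)$ to the entropy, and the second function contributes $C\rho^d(\eta t)^{-d/n}$. Adding over all the cubes, we see that the $r_m$ at regular nodes belong to a fixed class $\mathcal R_0$ with
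$$H_{\eta t/2}(\mathcal R_0)\le C\rho(\eta t)^{-d/n}+C_\eta\log(1/t)\le C\eta t^{-d/n}.$$

Choose $\eta t$-nets of continuous functions for $\mathcal R$ and $\mathcal R_0$, and label their members and the zero function as in Step 3. Replace each $r_m$ by a member $\widetilde r_m$ of the appropriate net. Since the functions $\varphi(Mx-m)$ add up to 1, this changes \eqref{eq:split} by at most $\eta tM^{-n}$. The total length of the labels is at most
$$CM^d\big(\eta t^{-d/n}+\rho(\eta t)^{-d/n}\big)\le C\eta\Phi.$$
Now split the nodes into the classes $m\equiv e\pmod 2$. In the variables $y_i=(Mx_i-e_i+1)/2$, the sum of $(\varphi\widetilde r_m)(Mx-m)$ over one class has the form required in Proposition \ref{pr:dict}. The grid has side $\lfloor M/2\rfloor+1$, the dictionary consists of the functions $(\varphi\widetilde r)(2y-(1,\dots,1))$, and the $O(M^{d-1})$ unused cubes receive the zero function. Taking $\theta=2^{-d}\eta t$, we approximate all $2^d$ sums, for all $J$ pairs, at total cost $C\eta^{1/3}$.

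Thus $f^\circ$ is approximated with error $3\eta tM^{-n}$. Together with Step 4 and \eqref{eq:Mt}, this gives error $(1+5\eta)\epsilon$ at cost $1+C\eta^{1/3}$, with an architecture independent of $f$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

\subsection{Bounds based on sign patterns}\label{sec:signs}

We use Warren's bound \cite{Warren} in the form of \cite[Lemma 1]{BMM}: if $p_1,\dots,p_s$ are polynomials of degree at most $D\ge1$ in $P\le s$ real variables, then the vector $(\mathbf 1[p_i>0])_{i\le s}$ takes at most $2(2esD/P)^P$ values. For all $s,P\ge1$ it therefore takes at most $(12sD)^P$ values. To obtain the right constant, we apply this to blocks of about $\sqrt U$ units.

\begin{lemma}\label{lm:count}
Let $U\ge2$ and $\epsilon\in(0,\frac12)$. If every $f\in F$ is within $\epsilon$ of a network with at most $U$ units and $W$ weights, then
$$H_{\epsilon+2\epsilon^2}(F)\le\Phi(U,W)+CW\sqrt U\log(U/\epsilon).$$
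If these networks have depth at most $L\le U$, then also $H_{\epsilon+2\epsilon^2}(F)\le CWL\log(U/\epsilon)$.
\end{lemma}
\begin{proof}
A \emph{test} is a pair $(x,y)$, where $x$ lies in a uniform grid of mesh $1/\lceil d/\epsilon^2\rceil$ in $[0,1]^d$ and $y\in\epsilon^2\mathbb Z\cap[-2,2]$. There are $m\le\epsilon^{-C}$ tests. The \emph{pattern} of a network $\widetilde f$ is the vector of the values $\mathbf 1[\widetilde f(x)>y]$ over all tests. If the networks approximating two members of $F$ have the same pattern, these members differ by at most $2\epsilon+\epsilon^2$ on the grid, and by at most $2\epsilon+3\epsilon^2$ everywhere. So it suffices to bound the logarithm of the number of patterns.

There are at most $U^{CW}$ architectures, so we may fix one. Number its units in the order of computation, with the output last. The \emph{state} of a unit at a test records whether its affine argument is positive; for the output we first subtract $y$. Let $P_k$ be the number of weights belonging to the first $k$ units. The $i$th unit has at most $d+i$ weights, so $P_k\le\min(W,(k+d+1)^2/2)$ and
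\begin{equation}\label{eq:Pk}
\sum_kP_k\le\int_0^{U+d+3}\min(W,y^2/2)\,dy\le\Phi(U,W)+(d+3)W.
\end{equation}

Divide the units into consecutive blocks of $\beta=\lceil\sqrt U\rceil$, the last possibly shorter. Consider a block ending with unit $k$, and fix the states of all units before the block at all tests. At a given test, the argument of the $i$th unit of the block is one of at most $2^{i-1}$ polynomials in the weights, selected by the states of the earlier units of the block. These polynomials have degree at most $U+1$ and involve $P_k$ variables. Over all tests there are at most $m2^\beta$ of them, and their signs determine all states in the block. Hence the block adds at most
$$P_k\big(\beta+\log(12m(U+1))\big)$$
to the logarithm of the number of state assignments.

Except for the last two blocks, $\beta P_k$ is at most the sum of $P_{k'}$ over the next block. So the terms $\beta P_k$ add up to at most $\sum_kP_k+2\beta W$. There are $O(\sqrt U)$ blocks, so the other terms add up to at most $CW\sqrt U\log(U/\epsilon)$. With \eqref{eq:Pk}, this proves the first bound.

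For the second, use the layers as blocks, as in \cite{BHLM}. There are at most $L+1$ of them, and each requires at most $mU$ polynomials in at most $W$ variables.
\end{proof}

\begin{theor}\label{th:main}
If $U\to\infty$ and $W/U\to\infty$, then
$$E(U,W)\sim E^*(U,W)\sim\Big(\frac\kappa{\Phi(U,W)}\Big)^{n/d}.$$
Moreover, $H_\epsilon(F)\sim\kappa\epsilon^{-d/n}$ as $\epsilon\to0$.
\end{theor}
\begin{proof}
A network with at most $U$ units has at most $(U+d+2)^2$ weights, so we may assume that $W$ does not exceed this number. Then $\Phi=\Phi(U,W)\ge cWU$. Fix $\eta\in(0,1)$ and put $\epsilon=(1-\eta)(\kappa/\Phi)^{n/d}$, so that $\log(1/\epsilon)=O(\log U)$. If $E(U,W)<\epsilon$ along a subsequence, the definition of $\kappa$ and Lemma \ref{lm:count} give
$$(1-o(1))(1-\eta)^{-d/n}\Phi\le H_{\epsilon+2\epsilon^2}(F)\le(1+o(1))\Phi,$$
which is impossible. Together with $E\le E^*$ and Theorem \ref{th:upper}, this proves the first assertion.

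For the second, given a small $\epsilon$, define $U$ by $U^3/6=(1+\eta)\kappa\epsilon^{-d/n}$ and let $W=U^2/2$. Then $E(U,W)<\epsilon$, and Lemma \ref{lm:count} gives $H_{\epsilon+2\epsilon^2}(F)\le(1+\eta+o(1))\kappa\epsilon^{-d/n}$. Let $\eta\to0$.
\end{proof}

As in \cite{Y17}, let $\mathcal N(f,\epsilon)$ be the least number of units in a network within $\epsilon$ of $f$.

\begin{corol}\label{cor:units}
As $\epsilon\to0$,
$$\sup_{f\in F}\mathcal N(f,\epsilon)\sim\big(6H_\epsilon(F)\big)^{1/3}\sim(6\kappa)^{1/3}\epsilon^{-d/(3n)}.$$
For $d=n=1$ the right side is $(6/\epsilon)^{1/3}$. For every positive function $\omega(\epsilon)=o(\epsilon^{-d/(3n)})$ there is $f\in\mathcal W^{n,\infty}([0,1]^d)$ such that $\mathcal N(f,\epsilon)$ is not $O(\omega(\epsilon))$.
\end{corol}
\begin{proof}
The asymptotic formula is the case $W=\infty$ of Theorem \ref{th:main}. If the last assertion fails, the sets $\{f:\mathcal N(f,\epsilon)\le k\omega(\epsilon)\text{ for all }\epsilon<1/k\}$, $k\ge1$, cover $\mathcal W^{n,\infty}$. By Baire's theorem the closure of one of them contains a ball $f_0+rF$. On this closure $\mathcal N(f,2\epsilon)\le k\omega(\epsilon)$. Subtracting a network for $f_0$ and dividing by $r$ gives $\mathcal N(f,4\epsilon/r)\le2k\omega(\epsilon)$ for all $f\in F$, contrary to the asymptotic formula.
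\end{proof}

In particular, the exponent $d/(9n)$ in \cite[Theorem 5]{Y17} can be replaced by any number less than $d/(3n)$, and by none greater.

\subsection{Networks of restricted depth}\label{sec:depth}

\begin{theor}\label{th:depth}
Let $L,U,W$ satisfy \eqref{eq:range} and let $\epsilon\in(0,\frac12)$. Suppose that every $f\in F$ is within $\epsilon$ of a network of depth at most $L$ with at most $U$ units and $W$ weights. Then
\begin{itemize}
\item[a)] $W\min(U,L\log U)\ge c\epsilon^{-d/n}$;
\item[b)] if the networks have magnitude at most 1, then $WL\log(2U/L)\ge c\epsilon^{-d/n}$.
\end{itemize}
\end{theor}
Part a) is essentially a consequence of the VC-dimension bounds of \cite{BHLM}, and part b) is the usual covering argument, adapted to layers of unequal size.
\begin{proof}
Lemma \ref{lm:count} and \eqref{eq:KT} give $\epsilon^{-d/n}\le CU^3\log(U/\epsilon)$, and so $\log(1/\epsilon)\le C\log U$. Substituting this into the two bounds of the lemma proves a).

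For b), let layer $j$ have $u_j\ge0$ units, and put $s_j=(d+1)\prod_{i\le j}(1+u_i)$. By induction, the absolute values of the inputs and of the units in layers up to $j$ add up to at most $s_j-1$. By the inequality of means, $s_L\le(d+1)(2U/L)^L$.

Round all weights toward zero to multiples of $\Delta$, and let $D_j$ be the sum of the resulting absolute changes of the units in layers up to $j$. Then $D_j\le D_{j-1}+u_j(D_{j-1}+\Delta s_{j-1})$, so $D_j\le j\Delta s_j$. The output changes by at most $(L+1)\Delta s_L$. This is at most $\epsilon$ if $\Delta^{-1}=(L+1)(d+1)(2U/L)^L/\epsilon$. Counting the rounded networks and using \eqref{eq:Llog}, we get
$$H_{2\epsilon}(F)\le CW\log U+W\log(1+2/\Delta)\le CWL\log(2U/L).$$
Now apply \eqref{eq:KT}.
\end{proof}

\section{Discussion}\label{sec:disc}

\paragraph{Comparison with earlier bounds.} The table lists sizes sufficient for error $\epsilon$, up to constant factors, with $H=\epsilon^{-d/n}$. The third line is the smallest number of units that the bound of \cite{Nagler} provides.
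\begin{center}
\begin{tabular}{lccc}
\hline
&depth&units&weights\\\hline
\cite[Theorem 1]{Y17}&$\log H$&$H\log H$&$H\log H$\\
\cite{Y18,YZ,Siegel}&$H^{1/2}$&$H^{1/2}$&$H^{1/2}$\\
\cite{Nagler}&$1$&$(H/\log H)^{1/2}$&$H/\log H$\\
Theorem \ref{th:three}&$\log H$&$H^{1/2}/\log H$&$H/\log^2H$\\
Theorems \ref{th:three} and \ref{th:upper}&$H^{1/3}$&$H^{1/3}$&$H^{2/3}$\\\hline
\end{tabular}
\end{center}
Theorem \ref{th:main} gives the exact trade-off between the second line and the last. For $U\ll W\ll U^2$ it takes the simple form $WU\sim H_\epsilon(F)$.

\paragraph{Fixed vs.\ adaptive architectures.} Since $E\sim E^*$, adapting the architecture to the function does not improve even the leading constant of the worst-case error when $W\gg U$ and the weights are chosen freely.

\paragraph{Skip connections.} By Theorem \ref{th:three}, strict networks also achieve the order $\epsilon^{-d/(3n)}$ for the number of units. They do not achieve the optimal constant. The graph on their units is bipartite, so $P_k\le k^2/4+(d+1)k$ in the proof of Lemma \ref{lm:count}, and $U^3/6$ is replaced by $U^3/12$. They therefore need at least $(1-o(1))(12H_\epsilon(F))^{1/3}$ units.

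\paragraph{Upper vs.\ lower bounds.} Two gaps remain. When $W$ is proportional to $U$, Theorems \ref{th:three} and \ref{th:depth} determine the order of the error but not its constant. When the depth is prescribed and the weights are unbounded, these theorems match if $L\le U^{1-\gamma}$ or $L\ge\gamma U$ for a fixed $\gamma>0$. In between, the two conditions on the size differ by a factor $O(\log U/\log\log U)$. This is the gap left open in \cite{BHLM,Nagler}, and we have not closed it. We also have no explicit value of $\kappa$ for general $d,n$.

\paragraph{Conclusion.} When the weights greatly outnumber the units, the size of an optimal ReLU approximation of a Sobolev ball is determined to leading order by the entropy of the ball. The result concerns expressive power only. The networks of Theorem \ref{th:upper} use weights of exponential magnitude and precision, chosen discontinuously, and we make no claim that training can find them.

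\end{document}
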